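# A short proof of wavelet risk bounds for compactly supported densities and their derivatives under Fourier-oscillating noises

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Liu (J. Inequal. Appl. 2014:236, 2014) bounded the $L^p$ risk, $1\le p<\infty$, of a linear and of a hard-thresholding wavelet estimator for the $d$th derivative of a density observed with Fourier-oscillating noise. The density is supported in a fixed interval and lies in a ball of $B^{s+d}_{r,q}$ with $s>1/r$. We give a short proof of both bounds. As in their work, the Daubechies wavelet has sufficiently high order, and the nonlinear estimator requires an upper bound for $s$ and a sufficiently large threshold constant. The only probabilistic estimate is an elementary exponential moment. All thresholded levels, in both the dense and the sparse regime, are then controlled by one inequality with one exponent. The argument also covers $r>p$ and gives an explicit power of the logarithm.

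**Keywords:** Besov space; deconvolution; density derivative; Fourier-oscillating noise; wavelet thresholding

## 1 Introduction and preliminary

In density deconvolution one observes
$$W_l=X_l+\delta_l\qquad(l=1,\dots,n).$$
All the variables $X_l,\delta_l$ are independent. The $X_l$ have an unknown density $f_X$, and the $\delta_l$ have a known density $f_\delta$. The aim is to recover $f_X$, or its derivative $f_X^{(d)}$ of some order $d\ge0$.

Write $f^{ft}(t)=\int f(x)e^{itx}\,dx$. The problem is well understood when $|f_\delta^{ft}|$ has a polynomial lower bound [1–3]. Zeros of $f_\delta^{ft}$, which already occur for uniform noise, can slow down the convergence [4]. Delaigle and Meister [5] studied *Fourier-oscillating* noises, for which
$$|f_\delta^{ft}(t)|\ge c\,\Bigl|\sin\frac{\pi t}{\lambda}\Bigr|^{\nu}(1+|t|)^{-\alpha}\tag{1}$$
with $c,\lambda,\alpha>0$ and an integer $\nu\ge0$. They showed that the zeros do not affect the rate if the support of $f_X$ has a finite left endpoint. More general zero sets are treated in [6].

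Guo and Liu [7] obtained wavelet versions of that result for derivatives, Besov balls and $L^p$ risk. Put
$$\gamma:=\alpha+d+\frac12,\qquad \mu:=\min\Bigl\{\frac{s}{2(s+\gamma)},\ \frac{s-1/r+1/p}{2(s-1/r+\gamma)}\Bigr\}.\tag{2}$$
Their main theorem [7, Theorem 3.1] concerns densities supported in $[a,b]$ and bounded in $B^{s+d}_{r,q}$, with $s>1/r$ and $1\le r\le p<\infty$. It states that a suitably tuned hard-thresholding estimator satisfies
$$E\|\hat f^{non}_{n,d}-f_X^{(d)}\|_p^p\le C(\ln n)^\theta n^{-\mu p}$$
for some $\theta>0$. The two entries in (2) correspond to the dense and the sparse regime.

The proof in [7] follows Donoho *et al.* [8]. It uses the inequalities of Rosenthal and Bernstein and splits the thresholding error into four sums. It then cuts the range of levels at two auxiliary points and treats the two regimes separately. Another standard route to such rates is the maxiset theorem of Kerkyacharian and Picard [9], applied to deconvolution in [10, 11]. Besides that theorem, it needs the Temlyakov property, a moment bound, a deviation bound, and an embedding of the Besov ball in a weak sequence space for each regime.

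Our proof uses no general thresholding theorem, no auxiliary levels and no separate arguments for the two regimes. One exponential moment reduces the risk of a coefficient $\beta$, thresholded at $\tau$, to $\min\{|\beta|,\tau\}^p\le\tau^{p-u}|\beta|^u$. With $u=(1-2\mu)p$, the resulting bound is the same on every level.

The rates are those of [7], and the individual devices have known sources.

- The cancellation of the zeros comes from [5].
- The deterministic inequality behind Lemma 3.1 goes back to Delyon and Juditsky [12]; see also [13, inequality (11)].
- The exponent $u$ is the index of the weak spaces in maxiset theory [9, 10, 14]. It also appears as $p_1$ in one subcase of [7].
- The exponential moment is computed as in the usual proof of Bernstein's inequality.

Our contribution is to combine these so that the other steps become unnecessary. We quote only the basic properties of Daubechies wavelets and the Sobolev embedding, both stated below. Section 2 treats the linear estimator and Section 3 the nonlinear one.

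Throughout, (1) holds and
$$r,q\in[1,\infty],\qquad p\in[1,\infty),\qquad s>1/r,\qquad s':=\min\{s,\ s-1/r+1/p\}.$$
The symbol $\lesssim$ denotes an inequality up to a constant independent of $n,j,k$ and $f_X$, and $\sim$ denotes such inequalities in both directions.

### 1.1 Wavelet basis

Set $h_{j,k}(x)=2^{j/2}h(2^jx-k)$ and $\Delta_tF=F(\cdot+t)-F$. Let $\varphi=D_{2N}$ be the Daubechies scaling function and $\psi$ its wavelet. They have the following properties [15, Chapters 6 and 7].

(i) Each is real and supported in an interval of length $2N-1$. For every $j$, the functions $\varphi_{j,k}$ and $\psi_{l,k}$ ($l\ge j$, $k\in\mathbb Z$) form an orthonormal basis of $L^2(\mathbb R)$.

(ii) Given an integer $M$, both belong to $C^M$ when $N$ is large.

(iii) We have $\psi=\sum_kg_k\varphi(2\cdot-k)$, a finite sum, and $\sum_kg_kz^k$ has a zero of order $N$ at $z=1$. Equivalently, $\psi=\Delta_{1/2}^N\chi$, where $\chi$ is a finite linear combination of the functions $\varphi(2\cdot-k)$.

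We fix $N\ge s+d+2$ so large that (ii) holds for some $M>\alpha+d+1$. The orthogonal projection onto the closed span of $\{\varphi_{j,k}\}_k$ is denoted by $P_j$. The two lemmas of this section are standard (see [16]), and we include their proofs.

**Lemma 1.1** *Let $h$ be bounded with compact support and let $1\le u\le\infty$. Then*
$$\Bigl\|\sum_kx_kh_{j,k}\Bigr\|_u\lesssim2^{j(\frac12-\frac1u)}\|\{x_k\}\|_{l_u},\qquad \bigl\|\{\langle F,h_{j,k}\rangle\}_k\bigr\|_{l_u}\lesssim2^{j(\frac1u-\frac12)}\|F\|_u .$$

*Proof* By dilation we may take $j=0$. The supports of the $h_{0,k}$ have bounded length and bounded overlap, which settles $u=\infty$. For $u<\infty$, Hölder's inequality gives
$$\Bigl|\sum_kx_kh_{0,k}\Bigr|^u\lesssim\sum_k|x_k|^u|h_{0,k}|^u,\qquad |\langle F,h_{0,k}\rangle|^u\lesssim\int_{\operatorname{supp}h_{0,k}}|F|^u .$$
Integrate the first bound and sum the second over $k$. □

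### 1.2 Besov spaces

Write $s+d=m+\varrho$ with an integer $m\ge0$ and $0<\varrho\le1$. The norm of $B^{s+d}_{r,q}(\mathbb R)$ is
$$\|f\|_r+\|f^{(m)}\|_r+\Bigl\|\Bigl\{2^{j\varrho}\sup_{|t|\le2^{-j}}\|\Delta_t^2f^{(m)}\|_r\Bigr\}_{j\in\mathbb Z}\Bigr\|_{l_q}.$$
Let $B^{s+d}_{r,q}(a,b,L)$ be the set of probability densities supported in $[a,b]$ whose norm is at most $L$. From now on $f_X$ belongs to this set. Since $s>1/r$, the Sobolev embedding [17, Section 2.7.1] gives
$$\|f_X\|_\infty+\|f_X^{(d)}\|_\infty\lesssim1.\tag{3}$$
In particular, $f_X^{(d)}\in L^2(\mathbb R)$.

For $j\ge0$, put $\alpha_{j,k}=\langle f_X^{(d)},\varphi_{j,k}\rangle$, $\beta_{j,k}=\langle f_X^{(d)},\psi_{j,k}\rangle$ and
$$K_j=\{k:\operatorname{supp}\varphi_{j,k}\cap[a,b]\ne\emptyset\},\qquad I_j=\{k:\operatorname{supp}\psi_{j,k}\cap[a,b]\ne\emptyset\}.$$
Both sets have $\lesssim2^j$ elements, and the corresponding coefficients vanish outside them.

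**Lemma 1.2** *For $0<u<\infty$ and $j\ge0$,*
$$2^{j(\frac u2-1)}\sum_k|\beta_{j,k}|^u\lesssim2^{-j\min\{su,\ (s-1/r)u+1\}}.\tag{4}$$
*Moreover, $\|f_X^{(d)}-P_jf_X^{(d)}\|_p\lesssim2^{-js'}$.*

*Proof* Let $t=-2^{-j-1}$. Property (iii) and integration by parts give
$$\beta_{j,k}=(-1)^d2^{jd}\bigl\langle\Delta_t^Nf_X,(\chi^{(d)})_{j,k}\bigr\rangle .$$
We have $\|\Delta_tF\|_r\le2\|F\|_r$ and $\|\Delta_tF\|_r\le|t|\,\|F'\|_r$. Since $N\ge m+2$, it follows that
$$\|\Delta_t^Nf_X\|_r\lesssim|t|^m\|\Delta_t^2f_X^{(m)}\|_r\lesssim2^{-j(s+d)}.$$
Lemma 1.1 now yields $\|\beta_{j,\cdot}\|_{l_r}\lesssim2^{-j(s+\frac12-\frac1r)}$. A sequence $x$ with $\lesssim2^j$ nonzero terms satisfies $\|x\|_{l_u}\lesssim2^{j\max\{0,\frac1u-\frac1r\}}\|x\|_{l_r}$, so (4) follows.

By Lemma 1.1 and (4) with $u=p$, we have $\|\sum_k\beta_{l,k}\psi_{l,k}\|_p\lesssim2^{-ls'}$. As $s'>0$, summation over $l\ge j$ proves the last claim. □

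## 2 Linear wavelet estimation

This section introduces the empirical coefficients and proves the one probabilistic estimate that both theorems need.

Fix an integer $J\ge0$ with $2\pi(J+1)/\lambda>b-a$. Let $Q$ be a real polynomial such that
$$(z-1)^\nu\ \text{divides}\ Q(z),\qquad Q(z)=1+\sum_{m>J}c_mz^m,\tag{5}$$
and put $\xi(t)=Q(e^{2\pi it/\lambda})$. The reconstruction formula used in [5, 7] corresponds to $Q(z)=(z-1)^\nu\sum_{m=0}^J\eta_mz^m$, where the $\eta_m$ are the Taylor coefficients of $(z-1)^{-\nu}$ at $0$. Another admissible choice is $Q(z)=(1-z^{J+1})^\nu$.

For $v=\varphi_{j,k}$ or $v=\psi_{j,k}$, define
$$G_v(t)=(-1)^d\,\frac{\xi(t)\,\overline{[v^{(d)}]^{ft}(t)}}{f_\delta^{ft}(t)},\qquad U_v(w)=\frac1{2\pi}\int G_v(t)e^{iwt}\,dt .$$
By (1), $G_v$ is defined almost everywhere, and its integrability is checked below. The function $U_v$ is real because $G_v(-t)=\overline{G_v(t)}$. The empirical coefficients and the linear estimator of [7] are
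$$\hat\alpha_{j,k}=\frac1n\sum_{l=1}^nU_{\varphi_{j,k}}(W_l),\qquad \hat\beta_{j,k}=\frac1n\sum_{l=1}^nU_{\psi_{j,k}}(W_l),\qquad \hat f^{lin}_{n,d}=\sum_{k\in K_j}\hat\alpha_{j,k}\varphi_{j,k}.$$
(See Remark 2.1 concerning the index sets.) Finally, set
$$\sigma_j=2^{j(\alpha+d)}/\sqrt n,$$
and fix $j_*\ge1$ such that $b+(2N-1)2^{-j_*}<a+2\pi(J+1)/\lambda$.

**Lemma 2.1** *Let $j\ge j_*$. Let $\zeta$ be either $(\hat\alpha_{j,k}-\alpha_{j,k})/\sigma_j$ with $k\in K_j$, or $(\hat\beta_{j,k}-\beta_{j,k})/\sigma_j$ with $k\in I_j$. There is a constant $A$, independent of $n,j,k$ and $f_X$, such that*
$$Ee^{y|\zeta|}\le2e^{Ay^2}\qquad\text{for }0\le y\le\sqrt{n2^{-j}}.$$

*Proof* Let $v$ be the basis function concerned. Since $Ee^{itW_1}=f_X^{ft}(t)f_\delta^{ft}(t)$, the theorems of Fubini and Plancherel give
$$EU_v(W_1)=\frac{(-1)^d}{2\pi}\int\xi\,f_X^{ft}\,\overline{[v^{(d)}]^{ft}}\,dt=(-1)^d\Bigl\langle f_X+\sum_{m>J}c_mf_X\Bigl(\cdot-\frac{2\pi m}\lambda\Bigr),v^{(d)}\Bigr\rangle .$$
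By the choice of $j_*$, the translates with $m>J$ vanish on the support of $v$. Hence $EU_v(W_1)=\langle f_X^{(d)},v\rangle$.

Because $|e^{2\pi it/\lambda}-1|=2|\sin(\pi t/\lambda)|$, conditions (1) and (5) imply $|\xi(t)/f_\delta^{ft}(t)|\lesssim(1+|t|)^\alpha$. By (i) and (ii), $|v^{ft}(t)|\lesssim2^{-j/2}(1+2^{-j}|t|)^{-M}$. Therefore
$$|G_v(t)|\lesssim2^{j(\alpha+d-\frac12)}(1+2^{-j}|t|)^{\alpha+d-M}.$$
Thus $G_v\in L^1\cap L^2$, which justifies the computation above, and
$$\|U_v\|_\infty\lesssim\|G_v\|_1\lesssim2^{j(\alpha+d+\frac12)},\qquad\|U_v\|_2\lesssim\|G_v\|_2\lesssim2^{j(\alpha+d)}.$$

The density $f_X*f_\delta$ of $W_1$ is bounded by (3), so $EU_v(W_1)^2\lesssim\|U_v\|_2^2$. Consequently $\zeta$ is the sum of the i.i.d. centred variables $Y_l=(U_v(W_l)-EU_v(W_l))/(n\sigma_j)$, which satisfy
$$|Y_l|\lesssim\sqrt{2^j/n},\qquad EY_l^2\lesssim1/n .$$
In the stated range of $y$ we have $|yY_l|\lesssim1$. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives
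$$Ee^{\pm y\zeta}\le(1+Ay^2/n)^n\le e^{Ay^2}.$$
Adding the bounds for the two signs proves the lemma. □

In both theorems we may assume that $n$ is large. Indeed, for each fixed $n\ge2$, the estimators and $f_X^{(d)}$ are bounded in $L^p$ uniformly in the data and in $f_X$.

**Theorem 2.1** *Assume (1), $r,q\in[1,\infty]$, $p\in[1,\infty)$ and $s>1/r$, and let $N$ be as in Section 1.1. If $2^j\sim n^{1/(2s'+2\gamma)}$, then*
$$\sup_{f_X\in B^{s+d}_{r,q}(a,b,L)}E\|\hat f^{lin}_{n,d}-f_X^{(d)}\|_p^p\lesssim n^{-\frac{s'p}{2s'+2\alpha+2d+1}}.$$

*Proof* Whenever $j\ge j_*$ and $2^j\le n$, Lemma 2.1 with $y=1$ gives $E|\zeta|^p\lesssim1$. Hence, by Lemma 1.1,
$$E\Bigl\|\sum_{k\in K_j}(\hat\alpha_{j,k}-\alpha_{j,k})\varphi_{j,k}\Bigr\|_p^p\lesssim2^{jp/2}\sigma_j^p=\bigl(2^{j\gamma}/\sqrt n\bigr)^p.\tag{6}$$
By Lemma 1.2, the bias contributes $\lesssim2^{-js'p}$. For the chosen $j$, both terms have the stated order. □

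**Remark 2.1** In [7], $K_j$ and $I_j$ are described through the nonzero coefficients of the unknown $f_X$, and they are then used as sets containing all nonzero coefficients of $f_X^{(d)}$. Defining them through supports guarantees this property for every $d$ and makes the estimators computable. Our proofs are unchanged for any nonrandom subsets of $K_j$ and $I_j$ with the same property.

## 3 Nonlinear estimation

We turn to the main theorem. Let $r_0\ge s$ be a known bound for the smoothness, and choose
$$2^{j_0}\sim n^{\frac1{2r_0+2\gamma}},\qquad2^{j_1}\sim n^{\frac1{2\gamma}},\qquad\tau_j=T\sigma_j\sqrt j=T2^{j(\alpha+d)}\sqrt{j/n}.$$
With $\tilde\beta_{j,k}=\hat\beta_{j,k}\,I\{|\hat\beta_{j,k}|>\tau_j\}$, the estimator of [7] is
$$\hat f^{non}_{n,d}=\sum_{k\in K_{j_0}}\hat\alpha_{j_0,k}\varphi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_{k\in I_j}\tilde\beta_{j,k}\psi_{j,k}.$$
Put $T_0=8A+2\gamma p$, with $A$ from Lemma 2.1. The implied constants below may depend on $T$.

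**Lemma 3.1** *If $T\ge T_0$, $j\ge j_*$, $4j2^j\le n$ and $k\in I_j$, then*
$$E|\tilde\beta_{j,k}-\beta_{j,k}|^p\lesssim\min\{|\beta_{j,k}|,\tau_j\}^p+(2^jn)^{-p/2}.$$

*Proof* Drop the indices and write $\hat\beta-\beta=\sigma\zeta$. Thresholding moves $\hat\beta$ by at most $\tau$, so
$$|\tilde\beta-\beta|\le\tau+\sigma|\zeta|.$$

Suppose $\sigma|\zeta|\le\tau/2$. Then the error is at most $3\tau/2$. It is also at most $|\beta|$: either $\tilde\beta=0$, or $|\hat\beta|>\tau$, in which case $|\tilde\beta-\beta|\le\tau/2<|\beta|$.

Suppose instead that $\sigma|\zeta|>\tau/2$, that is, $\sqrt j\,|\zeta|>Tj/2$. Then the error is at most $3\sigma|\zeta|$, and $|\zeta|^p\lesssim e^{\sqrt j|\zeta|}\le e^{2\sqrt j|\zeta|-Tj/2}$.

In either case,
$$|\tilde\beta-\beta|^p\lesssim\min\{|\beta|,\tau\}^p+\sigma^pe^{2\sqrt j|\zeta|-Tj/2}.$$
By Lemma 2.1 with $y=2\sqrt j$, the last term has expectation at most
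$$2\sigma^pe^{(4A-T/2)j}\le2\sigma^p2^{-j\gamma p}=2(2^jn)^{-p/2}.\qquad\square$$

**Theorem 3.1** *Assume (1), $r,q\in[1,\infty]$, $p\in[1,\infty)$ and $1/r<s\le r_0$, and let $N$ be as in Section 1.1. For every fixed $T\ge T_0$, with $\mu$ from (2) and $\theta=(1+\mu)p$,*
$$\sup_{f_X\in B^{s+d}_{r,q}(a,b,L)}E\|\hat f^{non}_{n,d}-f_X^{(d)}\|_p^p\lesssim
\begin{cases}(\ln n)^\theta\,n^{-\frac{sp}{2s+2\alpha+2d+1}},& r>\frac{(2\alpha+2d+1)p}{2s+2\alpha+2d+1},\\[2mm]
(\ln n)^\theta\,n^{-\frac{s'p}{2(s-1/r)+2\alpha+2d+1}},& r\le\frac{(2\alpha+2d+1)p}{2s+2\alpha+2d+1}.\end{cases}$$

*Proof* The first fraction in (2) is smaller than the second exactly when $r>\gamma p/(s+\gamma)$. So the right-hand side is $(\ln n)^\theta n^{-\mu p}$ in both cases. With $e_j=\sum_{k\in I_j}(\tilde\beta_{j,k}-\beta_{j,k})\psi_{j,k}$, we have
$$\hat f^{non}_{n,d}-f_X^{(d)}=\sum_{k\in K_{j_0}}(\hat\alpha_{j_0,k}-\alpha_{j_0,k})\varphi_{j_0,k}+\bigl(P_{j_1+1}f_X^{(d)}-f_X^{(d)}\bigr)+\sum_{j=j_0}^{j_1}e_j .$$
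By (6) and Lemma 1.2, the first two terms contribute $\lesssim n^{-r_0p/(2r_0+2\gamma)}$ and $\lesssim n^{-s'p/(2\gamma)}$ to the risk. The former is at most $n^{-\mu p}$ because $r_0\ge s$. So is the latter, because $s'$ is one of the numerators in (2) and both denominators exceed $2\gamma$.

Since $2\gamma>1$ and $j_0\to\infty$, Lemma 3.1 applies to all $j_0\le j\le j_1$ when $n$ is large. Let $\varepsilon=\sqrt{\ln n/n}$, so that $2^{j/2}\tau_j\lesssim\varepsilon2^{j\gamma}$. For $0<u<p$ we have $\min\{|\beta|,\tau\}^p\le\tau^{p-u}|\beta|^u$. Lemma 1.1, Lemma 3.1 and (4) therefore give
$$\begin{aligned}E\|e_j\|_p^p&\lesssim(2^{j/2}\tau_j)^{p-u}\,2^{j(\frac u2-1)}\sum_k|\beta_{j,k}|^u+n^{-p/2}\\&\lesssim\varepsilon^{p-u}\,2^{j\Lambda(u)}+n^{-p/2},\end{aligned}\tag{7}$$
where
$$\Lambda(u)=\max\bigl\{\gamma p-(s+\gamma)u,\ \ \gamma p-1-(s-1/r+\gamma)u\bigr\}.$$
The two affine functions in this maximum are decreasing, and they vanish at
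$$p\Bigl(1-\frac s{s+\gamma}\Bigr)\qquad\text{and}\qquad p\Bigl(1-\frac{s-1/r+1/p}{s-1/r+\gamma}\Bigr),$$
respectively. Hence $\Lambda$ vanishes at the larger of these two numbers, which is $u_*=(1-2\mu)p$. It lies in $(0,p)$ because $0<\mu<1/2$.

Taking $u=u_*$ in (7), we obtain $E\|e_j\|_p^p\lesssim(\ln n/n)^{\mu p}$ on every level. There are $\lesssim\ln n$ levels, so Minkowski's inequality yields
$$E\Bigl\|\sum_{j=j_0}^{j_1}e_j\Bigr\|_p^p\le\Bigl(\sum_{j=j_0}^{j_1}\bigl(E\|e_j\|_p^p\bigr)^{1/p}\Bigr)^p\lesssim(\ln n)^p\Bigl(\frac{\ln n}n\Bigr)^{\mu p}.\qquad\square$$

**Remark 3.1** Theorem 3.1 of [7] is the case $r\le p$, $s<r_0$, with $\theta$ unspecified. The levels $j_0,j_1$ do not involve $s,r,q$, and a single wavelet serves all $s\le r_0$. As in [7], $T_0$ depends on the class through a bound for $\|f_X\|_\infty$.

**Remark 3.2** If $r\ne\gamma p/(s+\gamma)$, then (7) also gives the smaller power $\theta=\mu p$. In this case the two zeros above are distinct. So there are $\kappa>0$ and $\eta>0$ with $u_*\pm\eta\in(0,p)$ and $\Lambda(u_*\pm\eta)=\mp\kappa\eta$. Applying (7) with both values $u_*\pm\eta$ gives
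$$\bigl(E\|e_j\|_p^p\bigr)^{1/p}\lesssim\varepsilon^{2\mu}\min\bigl\{\varepsilon2^{j\kappa},(\varepsilon2^{j\kappa})^{-1}\bigr\}^{\eta/p}+n^{-1/2}.$$
The sum over $j_0\le j\le j_1$ is $\lesssim\varepsilon^{2\mu}+n^{-1/2}\ln n\lesssim\varepsilon^{2\mu}$, by comparison with two geometric series. The risk is therefore $\lesssim(\ln n/n)^{\mu p}$.

## References

1. Fan, J: On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Stat. **19**, 1257-1272 (1991)
2. Pensky, M, Vidakovic, B: Adaptive wavelet estimator for nonparametric density deconvolution. Ann. Stat. **27**, 2033-2053 (1999)
3. Li, R, Liu, Y: Wavelet optimal estimations for a density with some additive noises. Appl. Comput. Harmon. Anal. **36**, 416-433 (2014)
4. Hall, P, Meister, A: A ridge-parameter approach to deconvolution. Ann. Stat. **35**, 1535-1558 (2007)
5. Delaigle, A, Meister, A: Nonparametric function estimation under Fourier-oscillating noise. Stat. Sin. **21**, 1065-1092 (2011)
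6. Belomestny, D, Goldenshluger, A: Density deconvolution under general assumptions on the distribution of measurement errors. arXiv:1907.11024 (2019)
7. Guo, H, Liu, Y: Wavelet estimations for densities and their derivatives with Fourier oscillating noises. J. Inequal. Appl. **2014**, 236 (2014)
8. Donoho, DL, Johnstone, IM, Kerkyacharian, G, Picard, D: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508-539 (1996)
9. Kerkyacharian, G, Picard, D: Thresholding algorithms, maxisets and well-concentrated bases. Test **9**, 283-344 (2000)
10. Johnstone, IM, Kerkyacharian, G, Picard, D, Raimondo, M: Wavelet deconvolution in a periodic setting. J. R. Stat. Soc. B **66**, 547-573 (2004)
11. Kulik, R, Sapatinas, T, Wishart, JR: Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk $(1\le p<\infty)$. arXiv:1308.1195 (2013)
12. Delyon, B, Juditsky, A: On minimax wavelet estimators. Appl. Comput. Harmon. Anal. **3**, 215-228 (1996)
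13. Chesneau, C, Lecué, G: Adapting to unknown smoothness by aggregation of thresholded wavelet estimators. arXiv:math/0612546 (2006)
14. Cohen, A, DeVore, R, Kerkyacharian, G, Picard, D: Maximal spaces with given rate of convergence for thresholding algorithms. Appl. Comput. Harmon. Anal. **11**, 167-191 (2001)
15. Daubechies, I: Ten Lectures on Wavelets. SIAM, Philadelphia (1992)
16. Härdle, W, Kerkyacharian, G, Picard, D, Tsybakov, A: Wavelets, Approximation, and Statistical Applications. Springer, New York (1998)
17. Triebel, H: Theory of Function Spaces. Birkhäuser, Basel (1983)
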